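# Approaching the Minimum AoI in Mobile Edge Caching: Four Delay Laws and a Proximal Drift-Plus-Penalty Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that caches time-sensitive messages divides the slots of each frame between refreshing its cache and answering requests. This sets the age of information (AoI) of the delivered messages against the service delay. We determine the minimum average AoI, and the exact order of the delay needed to approach it, in the frame-based model of Li, Huang, Qin, and Yang. The network is arbitrary but fixed, and its uplinks follow a finite irreducible Markov chain. Arrivals are i.i.d., light-tailed, nondegenerate, and zero with positive probability, as independent Poisson arrivals are. First, we identify the achievable region and express the minimum AoI as a finite linear program. Next, we prove that at every achievable rate the least delay of a causal policy within $\varepsilon$ of this minimum is $\Theta(1)$, $\Theta(\log(1/\varepsilon))$, $\Theta(\varepsilon^{-1/2})$, or $\Theta(1/\varepsilon)$. A polyhedral criterion decides which law holds, and all four occur with two messages and five slots. Finally, we give one drift-plus-penalty algorithm whose delay, for all large block lengths, is within a constant factor of the optimal tradeoff curve in each of the three unbounded regimes. It is given the channel law and a bound on the load, but neither the arrival rates nor the regime. The constants depend on the network and the arrival law, and the offline computation is not polynomial in the number of messages.

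## I. Introduction

In mobile edge caching (MEC), a base station (BS) keeps copies of messages produced by nearby source nodes and sends them to users on request. When the messages describe a changing environment, a user cares both about how long the answer takes and about how old it is. These quantities are the service delay and the age of information (AoI) [2]. They conflict because uploads and deliveries use the same slots. The BS can also lower the AoI by holding requests until just after a refresh.

Li, Huang, Qin, and Yang [1] formulated this conflict for many sources, fading uplinks, and requests of different sizes packed into frames. Their mixed-order drift-plus-penalty algorithm has delay $O(V)$ and an AoI bound that decreases as $1/V$ toward a constant. With $M$ messages this constant is at least $M+1$, even in networks where an AoI of 2 is attainable. Thus the question behind their $O(1/V)$ versus $O(V)$ tradeoff remains open: how small can the AoI be, and how much delay must any scheduler accept to come close to that value? This paper answers the first part exactly and the second up to constant factors.

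### A. Related Works

Zhang *et al.* analyzed and tuned particular refreshing schemes for the AoI-delay tradeoff [3], [4]. Koley and Singh [5] allowed requests to wait for a refresh and derived a Whittle index policy, with fetching modeled as a cost. In [1], the achievable region is placed between a subset and a superset, and both metrics are bounded from above. None of these works determines the delay needed to approach the minimum AoI on a shared channel.

The corresponding question for transmit power is classical. Berry and Gallager [6] proved that, for strictly convex power, an excess of $\varepsilon$ over the minimum requires delay $\Omega(\varepsilon^{-1/2})$. Neely [7] extended this bound to many users and obtained logarithmic delay for piecewise linear costs. For one queue with piecewise linear cost and monotone policies, Vineeth and Mukherji [8] found bounded, logarithmic, and linear behavior, the last at corners of the minimum-cost curve. Huang and Neely showed that drift-plus-penalty backlogs concentrate near a Lagrange multiplier [9], and they treated Markov channels in [10]. In these models an action does not change which costs and rates are available later. An upload does, so their results do not apply here.

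For systems whose state depends on past actions, near-optimal cost with stable queues is achieved by renewal methods [11] and by slow switching [12]. We know of no matching converse in these works, or of an algorithm there that adapts to the best possible order.

Several of our tools are borrowed. These are the convex-hull description of capacity [13], linear programs for Markov decision processes [14], strict complementarity [15], and the decomposition of such processes into end components [16]. Our algorithm keeps the second-order term of the Lyapunov drift, as Liu, Tan, and Xu [17] do for finite-time scheduling. This makes each decision a proximal step, and we use the exactness of such steps near a sharp minimum [18]. The logarithmic lower bound adapts the familiar idea that a rare run of arrivals empties the buffer.

### B. Main Contributions

The following results hold for a fixed network under assumptions (A1) and (A2) of Section II.

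- **Minimum AoI.** The achievable region is the interior of a knapsack polytope. Although ages are unbounded, the minimum AoI is exactly the value of a finite linear program (Theorem 3.1).
- **Four laws.** At every achievable rate, the least delay within $\varepsilon$ of the minimum AoI has order $1$, $\log(1/\varepsilon)$, $\varepsilon^{-1/2}$, or $1/\varepsilon$ (Theorem 4.3). The converse covers all randomized, history-dependent policies. In contrast with the power-delay theory, the local shape of the minimum-cost curve does not determine the law. What matters is whether the optimal refresh patterns can be interleaved without loss. In Proposition 5.2, three laws occur on a single affine piece of that curve, and the linear law holds on an open set of rates.
- **One algorithm for the three unbounded laws.** Given the channel law and a load bound, our algorithm with block length $L$ has delay $O(L)$. Its excess AoI is $e^{-\Omega(L)}$, $O(L^{-2})$, or $O(L^{-1})$, whichever the converse allows (Theorem 4.1). Its only information about the arrivals is the backlog and the counts from the preceding block.

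Section II states the model, and Section III treats the achievable region and defines the regimes. Section IV presents the algorithm and the main theorems. Section V works out two examples, and Section VI concludes.

## II. System Model and Problem Formulation

This section restates the model of [1] and defines the tradeoff curve. We write $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm. Distances and balls are Euclidean.

### A. System Model

*1) Transmission model.* Time is divided into frames of $N$ slots, and there are $M$ messages. A request of class $i\in\mathcal I$, where $\mathcal I$ is finite, asks for message $m(i)$ and takes $k(i)\in\{1,\dots,N\}$ slots to deliver. At the start of frame $t$ the BS observes a channel state $g(t)$. Uploading message $m$ then takes $\kappa_m(g(t))\ge1$ slots. The BS chooses the numbers of deliveries $a(t)\in\mathbb Z_{\ge0}^{\mathcal I}$ and the uploads $u(t)\in\{0,1\}^M$ subject to
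$$\sum_i k(i)a_i(t)+\sum_m\kappa_m(g(t))u_m(t)\le N. \tag{1}$$

*2) Information update model.* The age $x_m(t)\ge1$ of the cached copy of $m$ becomes 1 after an upload and otherwise grows by one. With $b(t)$ denoting the arrivals, the request queues satisfy
$$a(t)\le q(t),\qquad q(t+1)=q(t)-a(t)+b(t).$$
The initial state is arbitrary and fixed. We assume the following throughout.

**(A1)** The process $g(t)$ is a finite irreducible Markov chain, possibly constant. For each $m$, some state $g$ has $\kappa_m(g)\le N$.

**(A2)** The vectors $b(t)$ are i.i.d. and independent of the channel. They have a finite exponential moment and a positive definite covariance matrix, and $\Pr\{b(t)=0\}>0$.

Let $\lambda=\mathbb E\,b(t)$ and $\Lambda=|\lambda|$. By (A2), every $\lambda_i$ is positive; classes without arrivals are omitted.

### B. Problem Formulation

A policy $\pi$ chooses the action of frame $t$ from the channel states up to $t$, the arrivals before $t$, and independent randomness. Its average AoI and average delay are
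$$A_\pi=\frac1\Lambda\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\sum_i a_i(t)\big(x_{m(i)}(t)+1\big),$$
$$D_\pi=1+\frac1\Lambda\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\sum_i w_iq_i(t).$$
The weights are $w_i=\lambda_i$ in [1], whereas Little's law corresponds to $w_i=1$. Our results hold for any fixed positive weights.

The rate $\lambda$ is *achievable* if some policy makes both metrics finite. For such a rate, define
$$A^*=\inf\{A_\pi:D_\pi<\infty\},\qquad D^*(\varepsilon)=\inf\{D_\pi:A_\pi\le A^*+\varepsilon\}.$$
Up to normalization, the weighted problem of [1] is
$$\textbf{(P1)}\qquad J^*(V)=\inf_\pi\,(VA_\pi+D_\pi).$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the network, the arrival law, and the parameters $H$ and $\theta$ introduced below. They never depend on $\pi$, $\varepsilon$, $V$, or a block or window length.

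## III. Achievable Region and Minimum AoI

In this section, we first remove the queues and cap the ages, which leaves a finite linear program. Then, we use its optimal solutions to divide the achievable region into four regimes.

*1) The finite server.* Fix an integer $H\ge1$. The *$H$-server* is the Markov decision process with states $s=(x,g)$, in which ages are capped at $H+1$. An action $\alpha=(a,u)$ is allowed if it satisfies (1) and delivers no copy of age $H+1$. Its cost is
$$\varphi(s,\alpha)=\sum_i a_i(x_{m(i)}+1).$$
For a function $h$ of the state, let $\bar h(s,\alpha)$ be the mean of $h$ at the next state. It depends on $\alpha$ only through $u$.

Write $\mu(f)$ for the mean of $f$ under $\mu$. Let $\Omega$ be the polytope of probability measures on state-action pairs that satisfy $\mu(\bar h-h)=0$ for every $h$. Define
$$\Gamma_H=\{\mu(a):\mu\in\Omega\},\qquad F(y)=\min\{\mu(\varphi):\mu\in\Omega,\ \mu(a)=y\}. \tag{2}$$
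The function $F$ is convex and piecewise affine on the polytope $\Gamma_H$.

**Definition 3.1.** The cap $H$ is *adequate* for $\lambda$ if $\lambda\in\operatorname{int}\Gamma_H$ and every subgradient $p$ of $F$ at $\lambda$ satisfies $p_i\le H+1$ for all $i$.

Let
$$\Gamma=\operatorname{conv}\Big\{a\in\mathbb Z_{\ge0}^{\mathcal I}:\sum_ik(i)a_i\le N\Big\}.$$
Suppose the messages are uploaded in turn, one per frame, each as soon as its channel permits. Let $\tau$ be the largest expected number of frames that this takes, over all initial channel states. It is finite by (A1).

**Theorem 3.1.** *Assume (A1) and (A2).*

*(a) The rate $\lambda$ is achievable if and only if $\lambda\in\operatorname{int}\Gamma$.*

*(b) If $\lambda\in(1-\delta)\Gamma$ with $0<\delta<1$, then every $H\ge2N\lceil2\tau/\delta\rceil/\delta$ is adequate.*

*(c) For every adequate $H$, we have $A^*=F(\lambda)/\Lambda$.*

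*Sketch of proof.* A simple periodic schedule bounds the slopes of $F$ independently of $H$. Once $H$ exceeds these slopes, a dual solution of (2) remains feasible for uncapped ages. Appendix A gives the details. ∎

*2) Cells and modes.* The polytope $\Gamma_H$ is covered by finitely many full-dimensional *cells*
$$\sigma=\{y\in\Gamma_H:F(y)=\gamma_\sigma+p_\sigma\cdot y\},$$
one for each affine piece of $F$. The function $F$ is differentiable at $\lambda\in\operatorname{int}\Gamma_H$ exactly when $\lambda$ is interior to a cell. In that case $\lambda$ lies in no other cell.

Call $\mu\in\Omega$ *$\sigma$-optimal* if $\mu(\varphi-p_\sigma\cdot a)=\gamma_\sigma$, which is the least possible value. Let $E_\sigma$ be the union of the supports of the $\sigma$-optimal measures. By averaging, one such measure has support exactly $E_\sigma$. Every $\mu\in\Omega$ is a stationary law of the chain that takes action $\alpha$ in state $s$ with probability $\mu(\alpha\mid s)$. Hence its support splits into closed irreducible classes with disjoint state sets.

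**Definition 3.2.** The classes of $E_\sigma$ are the *modes* of $\sigma$. A mode $j$ has a set of pairs $E_j$, a set of states $S_j$, the slope $p^j=p_\sigma$, and the rate polytope
$$P_j=\{\mu(a):\mu\in\Omega,\ \operatorname{supp}\mu\subseteq E_j\}.$$

Lemma A.1 shows that $P_j\subseteq\sigma$. Informally, a mode is a family of optimal refresh patterns among which the BS can move without loss. Passing between two modes of a cell costs a fixed amount of AoI.

**Definition 3.3.** Let $H$ be adequate for $\lambda$. The *regime* of $\lambda$ is the first of the following that applies.

- **I:** $\lambda\in\operatorname{int}\Gamma_1$.
- **II:** $\lambda\in\operatorname{int}P_j$ for some mode $j$.
- **III:** $F$ is differentiable at $\lambda$, and $\lambda\in P_j$ for some mode $j$.
- **IV:** $F$ is not differentiable at $\lambda$, or $\lambda$ lies in no $P_j$.

All interiors are taken in $\mathbb R^{\mathcal I}$. Theorem 4.3 implies that the regime does not depend on which adequate cap is used.

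## IV. Proximal Drift-Plus-Penalty Algorithm

In this section, we first describe the drift-plus-penalty expression and how its minimizer is turned into slot allocations. Then, we state the algorithm. Finally, we compare its performance with a converse for all policies.

### A. Lyapunov Function and Drift

Group the frames into blocks of length $L$. During a block, the BS serves only requests that were present when the block began. At the start of block $n$, let $Lz^n$ be the backlog and let $L\hat\lambda^n$ be the arrivals of block $n-1$. Then
$$\rho^n=z^n-\hat\lambda^n\ge0$$
is the scaled backlog that block $n-1$ left unserved.

Serving at rate $y$ leaves the backlog $L(z^n-y)$ and costs $LF(y)$. We take half the squared norm of the former as the Lyapunov term and add the latter with weight $L$. After division by $L^2$, the decision problem over a set of rates $Y$ is
$$\textbf{(P2)}\qquad y^n=\arg\min_{y\in Y}\ F(y)+\tfrac12\|z^n-y\|^2.$$
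The square is not linearized. As a result, the error in the drift bound is the variance of a block, of order $L$, instead of its second moment, of order $L^2$.

To *play* a measure $\mu\in\Omega$ for one block, write it as a convex combination of extreme points of $\Omega$. Give each extreme point $\nu$ in this combination a segment of the block, of length within one frame of $L$ times its weight. In that segment, use the rule $\nu(\alpha\mid s)$ at the states in the support of $\nu$, and a uniformly random allowed action elsewhere.

A block may be *locked* in a mode $j$, in which case $\mu$ is supported on $E_j$. The only change is that the uniformly random action at a state of $S_j$ is then drawn from $E_j$.

**Proposition 4.1.** *Let $f$ be a function of the state-action pair, and let $Z$ be the sum of $f-\mu(f)$ over a block in which $\mu$ is played. There is a constant $C$, independent of $\mu$, $L$, the lock, and the initial state, such that*
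$$|\mathbb EZ|\le C,\qquad \mathbb Ee^{\chi Z}\le e^{C|\chi|+C\chi^2L}\quad(\chi\in\mathbb R).$$
*In a block locked in $j$, only pairs of $E_j$ are used once $S_j$ is entered. The block ends outside $S_j$ with probability at most $Ce^{-cL}$.*

*Proof.* See Appendix B. ∎

### B. Algorithm

Choose $\theta\in(0,1/2]$ such that
$$F(y)-\gamma_\sigma-p_\sigma\cdot y\ge3\theta\operatorname{dist}(y,\sigma)\quad\text{for all cells }\sigma\text{ and all }y\in\Gamma_H. \tag{3}$$
On each cell the left side is affine and the right side is convex, so it suffices to check the finitely many vertices of cells. The left side is positive at every vertex outside $\sigma$. Hence such a $\theta$ exists, and it does not depend on the arrivals.

**Algorithm 1** (parameters $H$, $\theta$, $L$). Stay idle in block 0. At the start of each block $n\ge1$, do the following.

1. Call a mode $j$ *eligible* if $\operatorname{dist}(\hat\lambda^n,P_j)\le L^{-1/4}$ and $\|\rho^n-p^j\|\le\theta$.
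2. If block $n-1$ was locked in a mode that is eligible now, lock block $n$ in that mode. Otherwise, lock it in an eligible mode that maximizes the depth $\operatorname{dist}(\hat\lambda^n,\mathbb R^{\mathcal I}\setminus P_j)$. If no mode is eligible, the block is *free*.
3. Solve (P2), with $Y=P_j$ if the block is locked in $j$ and $Y=\Gamma_H$ if it is free.
4. Play a measure $\mu$ with $\mu(a)=y^n$ and $\mu(\varphi)=F(y^n)$, supported on $E_j$ if the block is locked in $j$.
5. Carry out an offered delivery if a request of its class from before the block is still waiting. Otherwise, the offer is *wasted* and its slots stay empty.

By Theorem 3.1(b), a bound on the load suffices to choose $H$.

### C. Performance Analysis

Let $A_L$ and $D_L$ be the average AoI and delay of Algorithm 1.

**Theorem 4.1.** *Assume (A1) and (A2), and let $\lambda\in\operatorname{int}\Gamma_H$. For all sufficiently large $L$, the following hold.*

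*(a) $D_L\le CL$ and $\Lambda A_L\le F(\lambda)+C/L$.*

*(b) If $F$ is differentiable at $\lambda$ and $\lambda\in P_j$ for some mode $j$, then $\Lambda A_L\le F(\lambda)+C/L^2$.*

*(c) If $\lambda\in\operatorname{int}P_j$ for some mode $j$, then $\Lambda A_L\le F(\lambda)+Ce^{-cL}$.*

*Proof.* See Appendix C. ∎

**Theorem 4.2.** *Assume (A1) and (A2), and let $H$ be adequate for $\lambda$. Every policy with $D_\pi<\infty$ satisfies*
$$A_\pi-A^*\ \ge\ \begin{cases}e^{-CD_\pi}&\text{in regime II},\\ c/D_\pi^2&\text{in regime III},\\ c/D_\pi&\text{in regime IV}.\end{cases}$$

*Sketch of proof.* Where $F$ is differentiable, a policy avoids loss only while it stays in one mode. If $\lambda$ is outside the rate polytope of that mode, the backlog drifts by $D_\pi$ within $O(D_\pi)$ frames. If $\lambda$ is on its boundary, the backlog diffuses that far within $O(D_\pi^2)$ frames. At a corner of $F$, the correction of any fluctuation across the corner costs an amount proportional to its size. Appendix D gives the full proof. ∎

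Together, these two theorems give the main result.

**Theorem 4.3.** *Assume (A1) and (A2). Fix the network, an arrival law with achievable rate $\lambda$, and an adequate $H$. As $\varepsilon\to0$ and $V\to\infty$:*

| Regime | $D^*(\varepsilon)$ | $J^*(V)-VA^*$ |
|---|---|---|
| I | $\Theta(1)$ | $\Theta(1)$ |
| II | $\Theta(\log(1/\varepsilon))$ | $\Theta(\log V)$ |
| III | $\Theta(\varepsilon^{-1/2})$ | $\Theta(V^{1/3})$ |
| IV | $\Theta(1/\varepsilon)$ | $\Theta(V^{1/2})$ |

*In regimes II, III, and IV, for all sufficiently large $L$, every policy with $A_\pi\le A_L$ has $D_\pi\ge cD_L$.*

*Proof.* Every delivery costs at least 2, so $A^*=F(\lambda)/\Lambda\ge2$. In regime I, run Algorithm 1 with cap 1 and one large $L$. Its delay is finite by Theorem 4.1(a), and each of its deliveries costs exactly 2. Since $D_\pi\ge1$ for every policy, the first row follows.

In regimes II, III, and IV, apply parts (c), (b), and (a) of Theorem 4.1, respectively. Taking $L$ to be a large multiple of the table entry gives each upper bound. The lower bounds on $D^*$ follow by inverting Theorem 4.2. Those on $J^*$ follow by minimizing $Ve^{-CD}+D$, $cV/D^2+D$, and $cV/D+D$ over $D\ge1$. Finally, if $A_\pi\le A_L$, the two theorems give $D_\pi\ge cL$ in each regime, while $D_L\le CL$. ∎

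**Remark 4.1.** The constants are not uniform in $\lambda$, $M$, or $N$. The $H$-server has $(H+1)^M$ age vectors, and Algorithm 1 needs its cells and modes. We therefore make no claim of polynomial running time, and the algorithm of [1] is much cheaper to run.

## V. Examples

Both examples have constant channels and arrivals satisfying (A2). Their proofs are in Appendix E.

### A. Unit-Size Transmissions

**Proposition 5.1.** *Let $M$ and $N$ be arbitrary, with one class per message, and let every upload and every delivery take one slot. Put $\Lambda_0=\max\{N-1,1/2\}$ and $\omega=N-\Lambda$. If $\Lambda<\Lambda_0$, the regime is I. If $\Lambda_0\le\Lambda<N$ and $n=\lfloor1/\omega\rfloor$, then*
$$\Lambda A^*=N(n+2)-1-\omega\Big(1+\frac{Nn(n+1)}2\Big).$$
*In this case the regime is IV if $1/\omega$ is an integer, and II otherwise.*

For $N=1$, the simulations in [1] suggested that rates above $0.42$ are not achievable. In fact every total rate below 1 is achievable. The linear law appears exactly at $\Lambda=1/2,2/3,3/4,\dots$

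### B. A Network with All Four Laws

Let $N=5$ and $M=2$, with one class per message. Message 1 takes three slots to upload and two to deliver. Message 2 takes two slots to upload and three to deliver.

**Proposition 5.2.** *If $\lambda_1+\lambda_2<1$, the regime is I. If $\lambda_1+\lambda_2>1$ and $2\lambda_1+3\lambda_2<3$, then $A^*=3-1/\Lambda$ and*
$$D^*(\varepsilon)=\begin{cases}\Theta(\log(1/\varepsilon)),&\lambda_1+2\lambda_2<3/2,\\ \Theta(\varepsilon^{-1/2}),&\lambda_1+2\lambda_2=3/2,\\ \Theta(1/\varepsilon),&\lambda_1+2\lambda_2>3/2.\end{cases}$$

For instance, with $\lambda_1=0.8$, the rates $\lambda_2=0.1,\ 0.3,\ 0.35,\ 0.4$ are in regimes I, II, III, and IV. The last three lie on the same affine piece of $F$. What changes at $\lambda_2=0.35$ is that the BS starts to need a pattern that uploads and delivers message 2 in every frame. Each excursion to that pattern loses a fixed amount of AoI, so the excursions must be long.

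## VI. Conclusions

For a fixed frame-based MEC network satisfying (A1) and (A2), the minimum AoI is the value of a finite linear program, and the delay needed to approach it obeys one of four laws. The law is determined by the position of the arrival rate relative to the cells and modes of that program. An $O(1/V)$ versus $O(V)$ tradeoff toward the true minimum is always attainable, and it is best possible exactly in regime IV. One algorithm attains all three unbounded laws without being told which applies. The leading constants, and an implementation that scales to many messages, remain open.

## Appendix A: Proof of Theorem 3.1

### A. Properties of the Server

However the server is run, every limit point of its expected state-action frequencies lies in $\Omega$, because the sum of $\mathbb E[\bar h-h]$ over time telescopes. Let $\mathbf 1_i$ be the $i$th unit vector and $\mathbf 1$ the all-ones vector.

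**Lemma A.1.** *For every $H\ge1$, the following hold.*

*(a) $F(0)=0$, and for each $i$ some positive multiple $y$ of $\mathbf 1_i$ lies in $\Gamma_H$ and has $F(y)=2|y|$. Every cell has $p_\sigma\ge2\cdot\mathbf 1$.*

*(b) Every state in the support of a measure in $\Omega$ is reachable with positive probability from every state. The support of an extreme point of $\Omega$ is a single class.*

*(c) For any vector $p$, let $\gamma=\min_{\mu\in\Omega}\mu(\varphi-p\cdot a)$. There is a function $h$ such that*
$$r:=\varphi-p\cdot a-\gamma+\bar h-h\ge0. \tag{4}$$
*If $p=p_\sigma$, then $h$ can be chosen so that $r$ vanishes exactly on $E_\sigma$. Every $\mu\in\Omega$ supported on $E_\sigma$ has $\mu(a)\in\sigma$ and $\mu(\varphi)=F(\mu(a))$.*

*(d) If $v\cdot y\le v_0$ for all $y\in P_j$, then some function $f$ satisfies $v\cdot a+\bar f-f\le v_0$ on $E_j$.*

*Proof.* (a) Idling gives $F(0)=0$. Repeatedly uploading $m(i)$ and delivering to class $i$ in the next frame gives a positive rate, at the least possible cost of 2 per delivery. In particular, $\Gamma_H$ is full-dimensional. Deleting the class-$i$ deliveries from a measure keeps it in $\Omega$. By convexity,
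$$F(y-t\mathbf 1_i)\le F(y)-2t\qquad(0\le t\le y_i).$$
Applying this at an interior point of $\sigma$ bounds $p_\sigma$.

(b) By stationarity, a state $s$ in a support is the end of a path of $H$ transitions that has positive probability. From any state, idle until the channel is in the first channel state of this path, and then copy the uploads of the path. With positive probability the channel follows the path. Capped ages depend only on the uploads of the last $H$ frames, so $s$ is reached. For the second claim, a measure with several classes is a convex combination of its normalized restrictions to them, and these lie in $\Omega$.

(c) Inequality (4) is the dual constraint of the linear program defining $\gamma$. A solvable linear program has optimal primal and dual solutions in which, for each primal variable, exactly one of the variable and its dual slack is positive [15]. For such a dual solution, $r>0$ outside $E_\sigma$, while $r=0$ on $E_\sigma$ by complementary slackness. If $\mu$ is supported on $E_\sigma$, then
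$$\mu(\varphi)=\gamma_\sigma+p_\sigma\cdot\mu(a)\le F(\mu(a))\le\mu(\varphi).$$

(d) This is linear programming duality for the maximum of $\mu(v\cdot a)$ over measures in $\Omega$ supported on $E_j$. ∎

### B. The Loss of a Policy

For a policy in the original system, let $s(t)$ be the capped state. Let $\alpha^\circ(t)$ be the action with all deliveries of age above $H$ deleted.

**Lemma A.2.** *Let $H$ be adequate and let $p$ be a subgradient of $F$ at $\lambda$. Take $\gamma=F(\lambda)-p\cdot\lambda$ and $h$ as in (4), and define*
$$R(t)=\sum_i a_i(t)\big(x_{m(i)}(t)+1-p_i\big)-\gamma+\bar h(s(t),\alpha^\circ(t))-h(s(t)).$$
*Then $R(t)$ is at least $r(s(t),\alpha^\circ(t))$ plus the number of deleted deliveries, so $R(t)\ge0$. If $D_\pi<\infty$, then*
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb ER(t)=\Lambda A_\pi-F(\lambda). \tag{5}$$

*Proof.* Since $p$ is a subgradient, this $\gamma$ is the minimum in Lemma A.1(c). A deleted delivery contributes $x_{m(i)}+1-p_i\ge(H+2)-(H+1)=1$, and its deletion does not affect the next state. This proves the first claim.

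The total backlog falls by at most $N$ per frame. If $\mathbb E|q(T)|\ge cT$ for infinitely many $T$, the sum of $\mathbb E|q(t)|$ over $T\le t\le2T$ would be of order $T^2$ for those $T$. This contradicts $D_\pi<\infty$. Hence $\mathbb E|q(T)|/T\to0$, and the time average of $\mathbb Ea(t)$ converges to $\lambda$. The terms in $h$ telescope in expectation, which gives (5). ∎

### C. Completion of the Proof

We begin with (b). Put $H_0=\lceil2\tau/\delta\rceil\le H$, and fix an integer point $a\in\Gamma$. In each period of $H_0$ frames, upload the messages in turn and then offer $a$ in every remaining frame. The expected number of such frames is at least $H_0-\tau$, and each costs at most $NH_0$. Mixing these schedules with each other and with idling gives
$$(1-\delta/2)\Gamma\subseteq\Gamma_H,\qquad F\le NH_0\ \text{ on }(1-\delta/2)\Gamma.$$
The set $\Gamma$ contains each $\mathbf 1_i$ and is closed under decreasing coordinates toward zero. Therefore $(1-\delta/2)\Gamma$ contains $\lambda+(\delta/2)\mathbf 1_i$ and $\lambda-\lambda_i\mathbf 1_i$ for all $i$, so $\lambda\in\operatorname{int}\Gamma_H$. Every subgradient satisfies
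$$(\delta/2)p_i\le F(\lambda+(\delta/2)\mathbf 1_i)-F(\lambda)\le NH_0.$$
This proves (b).

For (c), equation (5) gives $\Lambda A^*\ge F(\lambda)$. The reverse inequality follows from Theorem 4.1(a), whose proof does not use Theorem 3.1.

For (a), an interior point of $\Gamma$ is achievable by (b) and Theorem 4.1(a). If $\lambda\notin\operatorname{int}\Gamma$, some $v\ne0$ satisfies $v\cdot a\le v\cdot\lambda$ on $\Gamma$. Under every policy,
$$v\cdot q(T+1)\ge v\cdot q(1)+\sum_{t=1}^Tv\cdot(b(t)-\lambda).$$
By (A2) and the central limit theorem, $\mathbb E|q(T)|\ge c\sqrt T$ for large $T$. Hence $D_\pi=\infty$. ∎

## Appendix B: Proof of Proposition 4.1

Within the segment of an extreme point $\nu$, the state-action pairs $X_t$ form a finite Markov chain, with some kernel $K$. The support of $\nu$ is closed and irreducible. By Lemma A.1(b), it is reachable from everywhere. This remains true under a lock, because $S_j$ is reachable from everywhere and $E_j$ is irreducible.

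The chain therefore has a single recurrent class, and the Poisson equation $f-\nu(f)=\psi-K\psi$ has a solution [14]. Over a segment of $\ell$ frames,
$$\sum_{t=1}^\ell\big(f(X_t)-\nu(f)\big)=\psi(X_1)-K\psi(X_\ell)+\sum_{t=2}^\ell\big(\psi(X_t)-K\psi(X_{t-1})\big).$$
There are finitely many extreme points and modes, and rounding the segment lengths changes the total by a bounded amount. Thus $Z$ is a uniformly bounded term plus a martingale with at most $L$ uniformly bounded increments. Both bounds follow, the second by Hoeffding's lemma.

The set $E_j$ is closed, so a locked block does not leave it. Outside $S_j$, uniformly random actions reach $S_j$ within a fixed number of frames with probability bounded away from zero. This proves the last claim. ∎

## Appendix C: Proof of Theorem 4.1

### A. The Block Recursion

Let $L(y^n+\xi^n)$ be the vector of deliveries offered in block $n$. Then
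$$z^n=\rho^n+\hat\lambda^n,\qquad\rho^{n+1}=(z^n-y^n-\xi^n)^+.$$
Let $\mathcal F_n$ be the history at the start of block $n$, and let $\mathcal G_n$ be the same history without the arrivals of block $n-1$. The actions of block $n-1$ ignore those arrivals. Hence $\rho^n$ is $\mathcal G_n$-measurable, while $\hat\lambda^n$ is independent of $\mathcal G_n$ and has mean $\lambda$.

Proposition 4.1, with $\chi=\pm L^{-1/2}$ for the second moment, gives
$$\|\mathbb E[\xi^n\mid\mathcal F_n]\|+\mathbb E[\|\xi^n\|^2\mid\mathcal F_n]\le C/L.$$
Projection onto the nonnegative orthant does not increase the distance to a point of that orthant. Hence, for every fixed vector $p\ge0$,
$$\mathbb E\|\rho^{n+1}-p\|^2\le\mathbb E\|z^n-y^n-p\|^2+\frac CL\big(1+\mathbb E\|\rho^n\|\big), \tag{6}$$
$$\mathbb E\|z^n-\lambda-p\|^2\le\mathbb E\|\rho^n-p\|^2+\frac CL. \tag{7}$$

Put $\zeta_n=\|\hat\lambda^n-\lambda\|+\|\xi^n\|$. Apply (A2) and Proposition 4.1 to each signed coordinate, and then use the Cauchy–Schwarz inequality. For some $\chi_0>0$, this yields
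$$\mathbb E[e^{\chi L\zeta_n}\mid\mathcal G_n]\le Ce^{C\chi^2L}\qquad(0\le\chi\le\chi_0). \tag{8}$$
Consequently, $\Pr\{\zeta_n>\beta\}\le Ce^{-cL}$ for each fixed $\beta>0$. Taking $\chi=L^{-1/2}$ also gives $\Pr\{\zeta_n>L^{-1/4}\}\le C/L$.

Call a lock in $j$ *true* if $\lambda\in P_j$, and *false* otherwise. Choose $\beta_0>0$ such that $\operatorname{dist}(\lambda,P_j)>2\beta_0$ whenever $\lambda\notin P_j$, and take $L$ so large that $L^{-1/4}\le\beta_0$. A false lock then requires $\|\hat\lambda^n-\lambda\|>\beta_0$, so it has probability at most $Ce^{-cL}$. In every locked block, eligibility gives $\|z^n\|\le C$.

### B. Proof of Part (a)

Choose $\beta_1>0$ with $\lambda+\beta_1\mathbf 1\in\Gamma_H$. Every block satisfies
$$\|z^n-y^n\|^2\le\|z^n-\lambda-\beta_1\mathbf 1\|^2+C.$$
In a free block this follows from (P2), since $F$ is bounded. In a locked block the left side is itself bounded. Combine it with (6) for $p=0$ and (7) for $p=\beta_1\mathbf 1$. Since $\mathbf 1\cdot\rho^n\ge\|\rho^n\|$, for large $L$ we obtain
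$$\mathbb E\|\rho^{n+1}\|^2\le\mathbb E\|\rho^n\|^2-\beta_1\mathbb E\|\rho^n\|+C.$$
Summing over blocks gives
$$\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\mathbb E\|\rho^n\|\le C. \tag{9}$$
During block $n$, the backlog is at most $L(\rho^n+\hat\lambda^n+\hat\lambda^{n+1})$. Hence $D_L\le CL$.

Unless the block is falsely locked, $\lambda$ is feasible in (P2). Thus
$$F(y^n)+\tfrac12\|z^n-y^n\|^2\le F(\lambda)+\tfrac12\|z^n-\lambda\|^2+C\,\mathbb 1\{\text{false lock}\}.$$
By (6) and (7) with $p=0$, and by (9), the long-run average of $\mathbb EF(y^n)$ is at most $F(\lambda)+C/L$. By Proposition 4.1, the offered cost of block $n$ has mean at most $L\,\mathbb EF(y^n)+C$. The actual cost is no larger, which proves (a).

### C. Reduction to Counting Mode Changes

In parts (b) and (c), $\lambda$ is interior to a cell $\sigma$, and every true lock is in a mode of $\sigma$. Put $p=p_\sigma$, and define
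$$G(y)=F(y)-\gamma_\sigma-p\cdot y,\qquad e^n=\rho^n-p,\qquad d^n=z^n-y^n-p.$$
Choose $0<\beta\le\min\{\beta_0,\theta/4\}$ such that the ball of radius $4\beta$ about $\lambda$ lies in $\sigma$. In part (c), require also that this ball lies in $P_{j^*}$ for some mode $j^*$.

Up to a term independent of $y$, the objective of (P2) equals $G(y)+\frac12\|z^n-p-y\|^2$. Here $G\ge0$, and $G=0$ on $\sigma$. Hence, if $Y\cap\sigma$ contains the ball of radius $\beta'\ge0$ about $\lambda$, then
$$\|d^n\|\le\big(\|e^n+\hat\lambda^n-\lambda\|-\beta'\big)^+, \tag{10}$$
$$\|e^{n+1}\|\le\|d^n\|+\|\xi^n\|\le(\|e^n\|-\beta')^++\zeta_n. \tag{11}$$
We may take $\beta'=4\beta$ in a free block and $\beta'=0$ under a true lock.

*Step 1: the leftover backlog stays near $p$.* Let $X_n=(\|e^n\|-\theta)^+$. Under a true lock, $X_n=0$. Under a false lock, $\|d^n\|\le C$ and $\zeta_n>\beta_0$. Together with (11), these facts give a constant $C_0$ such that every block satisfies
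$$X_{n+1}\le(X_n-4\beta)^++C_0\zeta_n.$$
By (8), we can fix $\chi>0$ so small that $\mathbb E[e^{\chi LC_0\zeta_n}\mid\mathcal G_n]\le e^{\chi L\beta}$ for large $L$. Then
$$\mathbb Ee^{\chi LX_{n+1}}\le e^{\chi L\beta}+e^{-3\chi L\beta}\,\mathbb Ee^{\chi LX_n}.$$
For large $L$, it follows that $\limsup_n\mathbb Ee^{\chi LX_n}\le2e^{\chi L\beta}$.

Call block $n$ *regular* if $\|e^n\|\le2\theta$ and $\zeta_n\le\beta$. Since $\beta\le\theta/4$, Markov's inequality yields
$$\limsup_{n\to\infty}\Pr\{\text{block }n\text{ is not regular}\}\le Ce^{-cL}. \tag{12}$$

*Step 2: a regular block wastes no offer and has $G(y^n)=0$.* A regular block is not falsely locked. By (11) and Lemma A.1(a), every coordinate of $z^n-y^n-\xi^n=p+d^n-\xi^n$ is at least $2-2\theta-\beta>0$. Hence no offer is wasted.

If the block is locked, then $y^n\in\sigma$. If it is free, put $t_0=\operatorname{dist}(z^n-p,\sigma)\le3\theta$. By (3), a point $y$ at distance $t>0$ from $\sigma$ has objective at least
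$$3\theta t+\tfrac12\big((t_0-t)^+\big)^2>\tfrac12t_0^2.$$
The projection of $z^n-p$ onto $\sigma$ has objective $\frac12t_0^2$. So again $y^n\in\sigma$.

*Step 3: cost accounting.* Take $r$ from Lemma A.1(c), vanishing on $E_\sigma$, and sum (4) over the offered actions. The terms in $h$ telescope in expectation, and the deliveries carried out have rate at most $\lambda$. Thus $\Lambda A_L-F(\lambda)$ is at most the long-run mean, per frame, of $r$ plus the $p$-weighted wasted offers.

Call a block *steady* if it is locked in the same mode of $\sigma$ as the preceding block. By Proposition 4.1, a steady block has $r=0$ throughout, except on an event of probability at most $Ce^{-cL}$. In any other block, the conditional mean of the sum of $r$ is at most $LG(y^n)+C$.

Let $U$ be the upper long-run average of $\Pr\{\text{block }n\text{ is not steady}\}$. The functions $G$ and $r$ and the offers per frame are bounded. Step 2 and (12) therefore give
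$$\Lambda A_L-F(\lambda)\le Ce^{-cL}+CU/L. \tag{13}$$

### D. Proof of Part (b)

Consider the event that $\|e^n\|>\theta$ and $\|\hat\lambda^n-\lambda\|\le\beta$. On this event the block is free and $\|e^n+\hat\lambda^n-\lambda\|\ge3\beta$. By (10),
$$\|d^n\|^2\le\|e^n+\hat\lambda^n-\lambda\|^2-9\beta^2.$$
Off this event the same inequality holds without the last term, except under a false lock, where $\|d^n\|\le C$. By independence, the event has probability at least $\frac12\Pr\{\|e^n\|>\theta\}$ for large $L$. Thus (6) and (7) give
$$\mathbb E\|e^{n+1}\|^2\le\mathbb E\|e^n\|^2-\tfrac92\beta^2\Pr\{\|e^n\|>\theta\}+\frac CL\big(1+\mathbb E\|\rho^n\|\big).$$
By (9), the long-run average of $\Pr\{\|e^n\|>\theta\}$ is at most $C/L$.

If $\|e^n\|\le\theta$ and $\|\hat\lambda^n-\lambda\|\le L^{-1/4}$, the eligible modes are exactly those with $\lambda\in P_j$, and there is at least one. If this happens in two consecutive blocks, the second is steady. Hence $U\le C/L$, and (13) proves (b).

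### E. Proof of Part (c)

Call a mode *deep* if $P_j$ contains the ball of radius $2\beta$ about $\lambda$. In a regular block with $\|e^n\|\le\theta$, the mode $j^*$ is eligible and $\hat\lambda^n$ has depth at least $3\beta$ in it. This has three consequences.

1. A regular block that locks in a new mode has a true lock, so $\|e^n\|\le\theta$. The chosen mode then has depth at least $3\beta$ at $\hat\lambda^n$, and it is deep.
2. If a regular block is locked in a deep mode, (11) gives $\|e^{n+1}\|\le\theta-\beta$. The mode is therefore kept if the next block is regular.
3. A regular free block has $\|e^n\|>\theta$, and (11) gives $\|e^{n+1}\|\le\|e^n\|-3\beta$.

A run of consecutive regular blocks thus has four parts, any of which may be empty. First come steady blocks that keep the mode inherited from before the run. Then come at most $\lceil\theta/(3\beta)\rceil$ free blocks, followed by one block that selects a deep mode. All remaining blocks are steady.

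Each run therefore contains a bounded number of blocks that are not steady. The number of runs is at most one more than the number of irregular blocks. By (12), $U\le Ce^{-cL}$, and (13) proves (c). ∎

## Appendix D: Proof of Theorem 4.2

Fix a policy with $D=D_\pi<\infty$. Put $\Delta=\Lambda(A_\pi-A^*)$, which we may assume finite. Recall that $D\ge1$.

### A. A Random Window

Let $t$ be uniform on $\{1,\dots,T\}$ and independent of the system. Sums below run over the window $t'=t,\dots,t+n-1$, where $n$ is fixed. By Lemma A.2 and the definition of delay,
$$\limsup_{T\to\infty}\mathbb E\sum R(t')\le n\Delta,\qquad\limsup_{T\to\infty}\mathbb E\big[|q(t)|+|q(t+n)|\big]\le CD. \tag{14}$$

Let a vector $v\ne0$ and a function $f$ be chosen from a fixed finite list according to $s(t)$. Write $f_{t'}=f(s(t'))$ and $\bar f_{t'}=\bar f(s(t'),\alpha^\circ(t'))$, and put
$$W=\sum\big[v\cdot(b(t')-\lambda)+\bar f_{t'}-f_{t'+1}\big].$$
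The queue recursion gives
$$v\cdot(q(t+n)-q(t))=W+\sum\big[v\cdot(\lambda-a(t'))-\bar f_{t'}+f_{t'}\big]+f_{t+n}-f_t. \tag{15}$$

The summands of $W$ are martingale differences with bounded fourth moments. Given the history and the current action, the arrival part and the channel part of a summand are independent. Hence (A2) gives $cn\le\mathbb EW^2\le Cn$, and Burkholder's inequality gives $\mathbb EW^4\le Cn^2$. By Hölder's inequality, $\mathbb EW^2\le(\mathbb E|W|)^{2/3}(\mathbb EW^4)^{1/3}$. Since $\mathbb EW=0$, it follows that
$$2\,\mathbb EW^+=\mathbb E|W|\ge c\sqrt n. \tag{16}$$

### B. Corners of $F$

Suppose $F$ has two distinct subgradients $p$ and $p'$ at $\lambda$. Lemma A.2 provides $h,R$ for the first and $h',R'$ for the second, and both losses satisfy (14). Take $v=p'-p$ and $f=h-h'$. The bracket in (15) then equals $R'(t')-R(t')$. Both losses are nonnegative, so (14), (15), and (16) yield
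$$c\sqrt n\le CD+2n\Delta.$$
Choosing $n=\lceil(2CD/c)^2\rceil$ gives $\Delta\ge c/(4\sqrt n)$. This is the bound of regime IV.

### C. Rates Interior to No Mode

Suppose $\lambda$ is interior to a cell $\sigma$ but to no $P_j$. For each mode $j$ of $\sigma$, separation gives a unit vector $v_j$ with
$$v_j\cdot y\le v_j\cdot\lambda-\eta\qquad(y\in P_j).$$
Here $\eta=0$ in regime III. If $\lambda$ lies in no $P_j$, we can take a common $\eta>0$. Let $f^j$ be the function supplied by Lemma A.1(d). In (15), use the pair $(v_j,f^j)$ of the mode of $\sigma$ that contains $s(t)$, or any one of these pairs if there is no such mode.

Choose $r$ to vanish exactly on $E_\sigma$. By Lemma A.2 there is a constant $r_0>0$ such that $R(t')\ge r_0$, unless no delivery is deleted and the state-action pair lies in $E_\sigma$. Let $\mathcal B$ be the event that $R(t')\ge r_0$ somewhere in the window. By (14),
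$$\limsup_{T\to\infty}\Pr(\mathcal B)\le n\Delta/r_0.$$

Modes of $\sigma$ are closed and have disjoint state sets. Off $\mathcal B$, the whole window therefore lies in the mode containing $s(t)$, and every bracket in (15) is at least $\eta$. With $Z=(n\eta+W)^+$, we obtain
$$|q(t)|+|q(t+n)|+C\ge Z\,\mathbb 1_{\mathcal B^c}.$$
Jensen's inequality and (16) give $\mathbb EZ\ge c(n\eta+\sqrt n)$, while $(\mathbb EZ^2)^{1/2}\le C(n\eta+\sqrt n)$. By the Cauchy–Schwarz inequality,
$$\mathbb E[Z\,\mathbb 1_{\mathcal B^c}]\ge\big(c-C\sqrt{\Pr(\mathcal B)}\big)(n\eta+\sqrt n).$$
Hence there are constants $c_1,C_1>0$ such that
$$n\Delta\le c_1\quad\Longrightarrow\quad n\eta+\sqrt n\le C_1D.$$
Take the least $n$ that violates the right-hand inequality. Then $\Delta>c_1/n$. This $n$ is at most $CD^2$, and it is at most $CD$ if $\eta>0$. This proves the bound of regime III and the remaining case of regime IV.

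### D. Regime II

Here $\lambda$ is interior to a cell $\sigma$. We first show that $\gamma_\sigma<0$. Certainly $\gamma_\sigma\le F(0)=0$. If $\gamma_\sigma=0$, then $p_\sigma\cdot y\le F(y)$ on $\Gamma_H$, and Lemma A.1(a) forces $p_\sigma=2\cdot\mathbf 1$. An optimal measure for any $y\in\sigma$ then delivers only copies of age 1. Capping its ages at 2 turns it into a measure of the 1-server with the same rate. So $\sigma\subseteq\Gamma_1$, which would place $\lambda$ in regime I.

By (14) and Markov's inequality, $\Pr\{|q(t)|\le CD\}\ge1/2$ for large $T$. Independently, the window has no arrivals with probability $\pi_0^n$, where $\pi_0=\Pr\{b(1)=0\}$. On the intersection of these events, at most $CD$ deliveries occur in the window.

Arrivals are independent of the channel, so the terms in $h$ still telescope in expectation after conditioning on this intersection. The conditional mean of $\sum R(t')$ is therefore at least $n|\gamma_\sigma|-CD$. Some $n$ of order $D$ makes this at least 1. Since $R\ge0$ everywhere, (14) gives $n\Delta\ge\pi_0^n/2$. Hence $A_\pi-A^*\ge e^{-CD}$. ∎

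## Appendix E: Proofs of Propositions 5.1 and 5.2

### A. Proof of Proposition 5.1

An *$\ell$-cycle* serves one message for $\ell$ frames, starting at age 1. It uses every slot for a delivery, except that one slot of the last frame uploads the message of the next cycle. Its rate is $N-1/\ell$, and its cost per frame is
$$\psi_\ell=N(\ell+3)/2-1-1/\ell.$$
The slope between the points $(N-1/\ell,\psi_\ell)$ for $\ell$ and $\ell+1$ is $1+N\ell(\ell+1)/2$, which increases with $\ell$.

Fix $n\ge1$, and let $\gamma+p|y|$ be the line through the points for $n$ and $n+1$. Its slope is the integer $p=1+Nn(n+1)/2$. All the points lie on or above this line. In particular, $\gamma\le\psi_1-p(N-1)\le0$.

We claim that $F(y)\ge\gamma+p|y|$ for every cap $H$. Cut a trajectory of the server after each frame that contains an upload. In the $x$th frame of a piece, a delivery contributes at least $x+1-p$ to the sum of $\varphi-p|a|$. There are three cases.

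- A complete piece of length $\ell\le p-1$ contributes at least as much as an $\ell$-cycle, and hence at least $\ell\gamma$.
- A complete piece of length $\ell>p-1$ contributes at least as much as a $(p-1)$-cycle, and hence at least $(p-1)\gamma\ge\ell\gamma$.
- The final incomplete piece, of length $\ell$, contributes at least $-C\ge\ell\gamma-C$.

Averaging over a long stationary trajectory proves the claim.

Now take $H\ge n+1$ adequate. Mixing $n$-cycles and $(n+1)$-cycles of the different messages gives equality on the slab
$$\{y\ge0:N-1/n\le|y|\le N-1/(n+1)\}.$$
This yields the formula for $A^*$.

The 1-cycles for $N\ge2$, and the 2-cycles for $N=1$, deliver only copies of age 1 and have rate $\Lambda_0$. Beyond $\Lambda_0$ the claim gives $F(y)>2|y|$. Hence $\Gamma_1=\{y\ge0:|y|\le\Lambda_0\}$. If $\Lambda\ge\Lambda_0$ and $1/\omega$ is an integer, two different slopes meet at $\lambda$, so the regime is IV.

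Otherwise, $\lambda$ is interior to the slab. Consider a periodic schedule that, for each message and each $\ell\in\{n,n+1\}$ in turn, repeats the corresponding cycle $H+2$ times. It is optimal for the cell, so its support lies in one mode. The ages of the other messages reach the cap during these repetitions. This support therefore contains the support of each single cycle repeated forever. The rate polytope of the mode contains the slab, and the regime is II. ∎

### B. Proof of Proposition 5.2

Take $H=2$, $p=(3,3)$, and $\gamma=-1$. Then $\varphi-p\cdot a$ is minus the number of deliveries of age 1. Let $B$ and $B'$ be the sets of messages uploaded in the previous and current frames. Let $h$ depend only on $B$, with
$$h(\emptyset)=0,\qquad h(\{1\})=h(\{1,2\})=-1,\qquad h(\{2\})=-1/2.$$
The choices $B'=\emptyset,\{1\},\{2\},\{1,2\}$ leave $5,2,3,0$ slots for deliveries. The least values of $r$ in (4) are as follows.

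| $B\backslash B'$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{1,2\}$ |
|---|---|---|---|---|
| $\emptyset$ | 1 | 0 | 1/2 | 0 |
| $\{1\}$ | 0 | 0 | 1/2 | 1 |
| $\{2\}$ | 1/2 | 1/2 | 0 | 1/2 |
| $\{1,2\}$ | 0 | 0 | 1/2 | 1 |

Thus $F(y)\ge3|y|-1$. Write $\mathsf U_m$ for an upload and $\mathsf D_m$ for a delivery of message $m$, with one pair of parentheses per frame. The following periodic schedules have $r=0$.

| Schedule | Rate |
|---|---|
| $(\mathsf U_1\mathsf D_1)$ | $(1,0)$ |
| $(\mathsf U_1\mathsf D_1)(\mathsf D_1\mathsf D_1)$ | $(3/2,0)$ |
| $(\mathsf U_1\mathsf U_2)(\mathsf D_1\mathsf D_2)$ | $(1/2,1/2)$ |
| $(\mathsf U_2\mathsf D_2)$ | $(0,1)$ |

The first and fourth deliver only copies of age 1, so $\Lambda<1$ gives regime I.

Mixing the four schedules shows that $F(y)=3|y|-1$ on the triangle with vertices $(1,0)$, $(3/2,0)$, and $(0,1)$. The other rates in the proposition form the interior of this triangle. There $F$ is differentiable, $H=2$ is adequate, and $A^*=3-1/\Lambda>2$. In particular, regime I is excluded.

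The first two schedules share the age vector $(1,3)$. The second visits $(2,3)$, from which $(\mathsf U_1\mathsf U_2)$ leads to the age vector $(1,1)$ of the third. The third visits $(2,2)$, from which $(\mathsf U_1\mathsf D_1)$ leads back to $(1,3)$. Both links have $r=0$. Hence one mode contains all three schedules, and its polytope contains the triangle with vertices $(1,0)$, $(3/2,0)$, and $(1/2,1/2)$.

It remains to bound all modes of this cell. By the table, a mode that visits $B=\{2\}$ uses only $(\mathsf U_2\mathsf D_2)$ and has rate $(0,1)$. In any other mode, a frame with an upload has $a_1+2a_2\le1$. A frame without an upload is of one of two kinds.

- It follows an upload of $\{1\}$ and has $a_1+2a_2=2$.
- It follows an upload of $\{1,2\}$, which left no slot for deliveries, and has $a_1+2a_2\le3$.

Pair each frame without an upload with its predecessor. The pairs are disjoint, and $a_1+2a_2$ sums to at most 3 over each pair. So these modes satisfy $y_1+2y_2\le3/2$.

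The three cases of the proposition are therefore regimes II, III, and IV, and Theorem 4.3 completes the proof. ∎
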